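\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\set}[1]{\left\{#1\right\}}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks[4]

\begin{document}

\title{Maximal Correlation of Bivariate Order Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The maximal correlation of the $r$-th and the $s$-th order statistic (os) in a continuous univariate sample of size $n$ is known explicitly. For $r\le s\le (n+1)/2$ it is of order $(r/s)^{1/2}$. We ask how large it can be if the two os come from different components of a bivariate sample with an arbitrary copula. The exact order is $(r/s)^{1/2}+s^{-1/4}$. We determine the sharp constant in every regime with $s\to\infty$ and show that cyclic shifts attain it. The univariate value is asymptotically the largest possible one if and only if $r/\sqrt s\to\infty$. The additional term is explained by an expansion, valid for every copula, of the maximal correlation as a Gaussian Sobolev norm.
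\end{abstract}

\maketitle

\section{Introduction}

Let $U_{1:n}\le\dots\le U_{n:n}$ be the order statistics (os) of $n$ independent random variables (rv) that are uniform on $(0,1)$. The maximal correlation $\rho(\xi,\eta)$ of two rv is the supremum of $E f_1(\xi)f_2(\eta)$ over all measurable $f_1,f_2$ for which $f_1(\xi)$ and $f_2(\eta)$ have mean $0$ and variance $1$. Extending a result of \citet{ter83}, \citet{szemo85} proved that
\begin{equation}\label{eqn:SM}
\rho(U_{r:n},U_{s:n})=\alpha_n(r,s):=\left(\frac{r(n+1-s)}{s(n+1-r)}\right)^{1/2},\qquad 1\le r\le s\le n.
\end{equation}
A short proof is given by \citet{paxi13}. The corresponding problem for minima of overlapping samples is solved by \citet{bust25} and \citet{chch25}.

Now take a sample $(U_1,V_1),\dots,(U_n,V_n)$ of independent copies of a rv $(U,V)$ whose distribution function (df) is a copula $C$, and order each component separately. We ask what becomes of \eqref{eqn:SM}, that is, we want to compute
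\[
R_n(r,s):=\sup_C\rho(U_{r:n},V_{s:n}).
\]
Other margins cannot give a larger value, because their os are functions of uniform ones. Since the components can be reflected and exchanged, we assume throughout that
\[
1\le r\le s\le (n+1)/2.
\]
Then $r/(2s)\le\alpha_n(r,s)^2\le r/s$, and the choice $V=U$ gives $R_n(r,s)\ge\alpha_n(r,s)$.

There is a good reason to expect equality. The probability $P(U_{r:n}\le x,V_{s:n}\le y)$ is nondecreasing in $C(x,y)$, as one sees by replacing the observations one at a time; compare \citet{anko05} and \citet{hudo13}. It therefore lies between its values for $V=1-U$ and for $V=U$. By Hoeffding's covariance formula and \eqref{eqn:SM}, the correlation of \emph{monotone} functions of $U_{r:n}$ and $V_{s:n}$ never exceeds $\alpha_n(r,s)$.

Equality is nevertheless false. Take $n=2s-1$ and $V=U+1/2 \bmod 1$. For small $\delta>0$ the event $\set{1/2\le V_{s:n}\le 1/2+\delta}$ is contained in $\set{U_{1:n}\le\delta}$. As $\delta\downarrow0$, the squared correlation of the two indicators has the same limit as the ratio of the two probabilities. Hence
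\[
R_n(1,s)^2\ge\binom{n-1}{s-1}2^{1-n}\sim\left(\frac2{\pi n}\right)^{1/2},
\qquad\text{whereas}\quad \alpha_n(1,s)^2=\frac1n .
\]

Earlier work on the asymptotic independence of bivariate os concerns their joint df. \citet{bar01} studied its limits and gave conditions under which they split into a product. \citet{fawi17}, motivated by the univariate bound of \citet{fare88}, proved asymptotic independence under an arbitrary copula for several combinations of ranks. For two intermediate os their condition reads $r/\sqrt s\to0$. Such results give no upper bound for $\rho$, which is only lower semicontinuous under weak convergence and, as the example shows, is sensitive to events of very small probability.

We will prove that there are universal constants $c_1,c_2>0$ with
\begin{equation}\label{eqn:order}
c_1\left(\frac rs+\frac1{\sqrt s}\right)\le R_n(r,s)^2\le c_2\left(\frac rs+\frac1{\sqrt s}\right),
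\end{equation}
and we will determine $R_n(r,s)$ up to a factor $1+o(1)$ whenever $s\to\infty$ (Theorem \ref{theo:main}). The above example turns out to be asymptotically optimal. For bounded $s$ we do not determine the sharp constant. We also obtain an expansion of $\rho(U_{r:n},V_{s:n})$ for each individual copula, without smoothness conditions (Theorem \ref{theo:sobolev}). Both results rest on Lemma \ref{lem:tool}, which compares the distribution of $(U_{r:n},V_{s:n})$ with that of $(U_{r:n},V_1)$.

\section{Joint Distribution of Bivariate OS}

We write $A:=U_{r:n}$ and $B:=V_{s:n}$, and denote their densities by $g_r$ and $g_s$. For $n\ge2$ put
\[
m:=n-1,\quad p:=\frac{r-1}m,\quad q:=\frac{s-1}m,\quad \sigma_r^2:=mp(1-p),\quad \sigma_s^2:=mq(1-q).
\]
Then $p$ and $q$ are the modes of $g_r$ and $g_s$, we have $p\le q\le1/2$, and $(k-1)/2\le\sigma_k^2\le k-1$ for $k=r,s$. By $Z$ we denote a standard normal rv with density $\varphi$ and df $\Phi$. Let $b(x,y)$ be a regular version of $P(U\le x\mid V=y)$, so that $C(x,y)=\int_0^yb(x,v)\,dv$, and let
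\[
D(x,y):=\frac{C(x,y)-xy}{x(1-x)}=P(V\le y\mid U\le x)-P(V\le y\mid U>x)\in[-1,1].
\]

Our starting point is the conditional representation in \citet[Lemma 2.2]{fawi17}. We need it in the following form, which is familiar from the theory of concomitants.

\begin{lemma}\label{lem:cond}
Given $A=x$, the os of $V_1,\dots,V_n$ are distributed as those of independent rv $W_1,\dots,W_n$ with
\[
P(W_i\le y)=\begin{cases}C(x,y)/x,& i<r,\\ P(V\le y\mid U=x),&i=r,\\ (y-C(x,y))/(1-x),&i>r.\end{cases}
\]
The analogous statement holds for $U_1,\dots,U_n$, given $B=y$.
\end{lemma}

\begin{proof}
Let $F$ be bounded and symmetric, and let $G$ be a Borel set. By exchangeability, $E(F(V_1,\dots,V_n);A\in G)$ equals
\[
n\binom m{r-1}E\Bigl(F(V_1,\dots,V_n);\ \max_{i<r}U_i<U_r<\min_{i>r}U_i,\ U_r\in G\Bigr).
\]
Conditioning on $U_r=x$ turns this into $\int_G EF(W_1,\dots,W_n)\,g_r(x)\,dx$.
\end{proof}

In particular, $P(V_1\in\cdot\mid A=x)$ is the average of the distributions of the $W_i$. Those with $i\ne r$ have densities, which add up to $m\bigl(pb/x+(1-p)(1-b)/(1-x)\bigr)$. The distribution $\nu$ of $(A,V_1)$ is therefore
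\begin{equation}\label{eqn:nu}
\nu(dx,dy)=\frac{g_r(x)}n\Bigl(C(dx,dy)+m\bigl(1-\zeta(x,y)\bigr)\,dx\,dy\Bigr),
\end{equation}
where
\[
\zeta(x,y):=\frac{(x-p)(b(x,y)-x)}{x(1-x)}\le1 .
\]
Put $S_i(y):=\sum_{j\ne i}1_{[0,y]}(W_j)$. A direct computation shows that $S_r(y)$ has mean and variance
\begin{equation}\label{eqn:meanvar}
\mu_x(y):=my-m(x-p)D(x,y),\qquad \mu_x(y)\Bigl(1-\frac{\mu_x(y)}m\Bigr)-\sigma_r^2D(x,y)^2 .
\end{equation}

Next we record a local limit theorem with relative error. Its proof is Cram\'er's classical tilting argument.

\begin{lemma}\label{lem:llt}
Let $S$ be a sum of independent Bernoulli rv with mean $\mu$ and variance $v$. Let $k$ be an integer and $t:=(k-\mu)/\sqrt v$. If $v$ exceeds a universal constant and $\abs t\le v^{1/6}$, then, with a universal $O$-constant,
\[
P(S=k)=\frac{\varphi(t)}{\sqrt v}\left(1+O\left(\frac{1+\abs t^3}{\sqrt v}\right)\right).
\]
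\end{lemma}

\begin{proof}
Put $K(\vartheta):=\log Ee^{\vartheta S}$. Under the tilted measure $dP_\vartheta=e^{\vartheta S-K(\vartheta)}dP$, the rv $S$ is again a sum of independent Bernoulli rv. Hence $\abs{K'''}\le K''$, and so $ve^{-\abs\vartheta}\le K''(\vartheta)\le ve^{\abs\vartheta}$. The equation $K'(\vartheta)=k$ thus has a solution $\vartheta=tv^{-1/2}(1+O(\abs tv^{-1/2}))$, and
\[
\vartheta k-K(\vartheta)=\int_0^\vartheta uK''(u)\,du=\frac{t^2}2+O\bigl(\abs t^3v^{-1/2}\bigr).
\]
Put $v_1:=K''(\vartheta)=v(1+O(\abs tv^{-1/2}))$. The characteristic function of $S-k$ under $P_\vartheta$ is bounded in modulus by $\exp(-2v_1u^2/\pi^2)$ for $\abs u\le\pi$. For $\abs u\le v_1^{-1/3}$ it equals $e^{-v_1u^2/2}(1+O(v_1\abs u^3))$. Fourier inversion gives $P_\vartheta(S=k)=(2\pi v_1)^{-1/2}+O(1/v_1)$. It remains to note that $P(S=k)=e^{K(\vartheta)-\vartheta k}P_\vartheta(S=k)$.
\end{proof}

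For the rest of this section we fix $\kappa\in(0,1)$, assume $r\le\kappa s$, and take $s$ larger than a constant that depends only on $\kappa$. All $O$-constants depend only on $\kappa$; in particular, they do not depend on $C$. Put $L:=\log^3s$ and
\[
I:=\set{x\in(0,1):m\abs{x-p}\le L\sqrt r},\qquad J:=\set{y\in(0,1):m\abs{y-q}\le L\sqrt s}.
\]
We call $f_1,f_2$ \emph{admissible} if $Ef_1(A)^2\le1$ and $Ef_2(B)^2\le1$, and \emph{standardized} if $f_1(A)$ and $f_2(B)$ have mean $0$ and variance $1$.

An admissible function may be concentrated far out in the tails, so it is not enough to know that $I\times J$ has high probability. The next lemma shows that $A$ and $B$ cannot sustain each other's large deviations.

\begin{lemma}\label{lem:local}
For admissible $f_1,f_2$ we have
\[
E\bigl(\abs{f_1(A)f_2(B)};\,(A,B)\notin I\times J\bigr)\le s^{-4}.
\]
In particular, $P(A\notin I)\le s^{-4}$ and $P(B\notin J)\le s^{-4}$.
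\end{lemma}

\begin{proof}
Put $\ell:=\log^2s$. The counterpart of $\mu_x(y)$, given $B=y$, is
\[
\tilde\mu_y(x):=m\left(\frac qy\,C(x,y)+\frac{1-q}{1-y}\,(x-C(x,y))\right).
\]
Consider the subsets
\[
G_1:=\set{\abs{\mu_x(y)-mq}>2\ell\sqrt s},\qquad G_2:=\set{\abs{\tilde\mu_y(x)-mp}>2\ell\sqrt r}
\]
of $(0,1)^2$. We claim that
\begin{equation}\label{eqn:condtail}
P((A,B)\in G_1\mid A)\le2e^{-\ell/4},\qquad P((A,B)\in G_2\mid B)\le2e^{-\ell/4}.
\end{equation}
Given $A=x$, represent $B$ as in Lemma \ref{lem:cond}. Then $S_r(B)\in\set{s-1,s}$, and $\mu_x$ is continuous and nondecreasing from $0$ to $m$. If $\mu_x(B)>mq+2\ell\sqrt s$, then $S_r(y_+)\le s$ at a nonrandom point $y_+$ with $\mu_x(y_+)=s+\ell\sqrt s$. If $\mu_x(B)<mq-2\ell\sqrt s$, then $S_r(y_-)\ge s-1$ at a nonrandom point $y_-$ with $\mu_x(y_-)=s-1-\ell\sqrt s$. A Bernoulli sum $S$ with mean $\mu$ satisfies the Chernoff bounds
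\[
P(S\le\mu-t)\le e^{-t^2/(2\mu)},\qquad P(S\ge\mu+t)\le e^{-t^2/(2(\mu+t))}.
\]
Each of the two events therefore has probability at most $e^{-\ell^2/(2+2\ell)}\le e^{-\ell/4}$. The second inequality in \eqref{eqn:condtail} follows by exchanging the components; the argument does not require the rank to be large.

By the Cauchy--Schwarz inequality and \eqref{eqn:condtail},
\[
E\bigl(\abs{f_1(A)f_2(B)};(A,B)\in G_1\bigr)\le E\bigl(f_1(A)^2;(A,B)\in G_1\bigr)^{1/2}\le\sqrt2e^{-\ell/8},
\]
and the same bound holds for $G_2$. As $2\sqrt2e^{-\ell/8}\le s^{-4}$, it remains to show that every $(x,y)\notin G_1\cup G_2$ lies in $I\times J$.

Put $a_1:=m\abs{x-p}$ and $a_2:=m\abs{y-q}$. From \eqref{eqn:meanvar} and $\abs D\le1$ we get
\[
a_2\le a_1+2\ell\sqrt s .
\]
The ratio $\tilde\mu_y(x)/(mx)$ is a convex combination of $q/y$ and $(1-q)/(1-y)$. Thus $mx=\omega\tilde\mu_y(x)$ with $\omega$ between $y/q$ and $(1-y)/(1-q)$. Since $q\le1/2$, we have $\abs{\omega-1}\le a_2/(s-1)$, and so
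\[
a_1\le2\ell\sqrt r+\frac{r-1+2\ell\sqrt r}{s-1}\,a_2 .
\]
The coefficient of $a_2$ is at most $(1+\kappa)/2<1$. The two inequalities give first $a_2=O(\ell\sqrt s)$ and then $a_1=O(\ell\sqrt r)$. This suffices because $\ell=o(L)$.
\end{proof}

On $I\times J$ we use the abbreviations
\[
Y:=\frac{m(y-q)}{\sigma_s},\qquad \Delta:=\frac{m(x-p)}{\sigma_s}D(x,y),\qquad \gamma:=\frac{\sigma_r}{\sigma_s}D(x,y).
\]
They satisfy $Y=O(L)$, $\Delta=O(L\sqrt{r/s})$ and $\gamma^2\le\sigma_r^2/\sigma_s^2\le\kappa(2-\kappa)<1$. Since $g_s(y)/n$ is the probability that a binomial rv with parameters $m$ and $y$ equals $s-1$, Lemma \ref{lem:llt} yields
\begin{equation}\label{eqn:gs}
g_s(y)=\frac n{\sigma_s}\varphi(Y)\bigl(1+O(L^3s^{-1/2})\bigr),\qquad y\in J.
\end{equation}
Applied at the modes, and combined with $g_r\le n$, it also gives $\max g_s=O(n/\sqrt s)$ and $\max g_r=O(n/\sqrt r)$. Finally, put
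\[
M(x,y):=\frac1{\sqrt{1-\gamma^2}}\exp\left(\frac{Y^2}2-\frac{(Y-\Delta)^2}{2(1-\gamma^2)}\right).
\]
A Taylor expansion shows that, on $I\times J$,
\begin{equation}\label{eqn:taylor}
M=1+Y\Delta+O(L^4r/s)=1+O\bigl(L^2\sqrt{r/s}\bigr)\qquad\text{if } r\le s^{2/3}.
\end{equation}
We can now state the comparison announced in the introduction.

\begin{lemma}\label{lem:tool}
On $I\times J$ the distribution of $(A,B)$ has a $\nu$-density of the form $g_s(y)M(x,y)(1+O(L^3s^{-1/2}))$. For admissible $f_1,f_2$ we have
\begin{equation}\label{eqn:tool}
Ef_1(A)f_2(B)=\int_{I\times J}f_1(x)f_2(y)g_s(y)M(x,y)\,\nu(dx,dy)+O(L^3s^{-1/2}),
\end{equation}
and the integral of the absolute value of the integrand is at most $2$.
\end{lemma}

By the last assertion, multiplying the integrand by a factor that is uniformly $1+O(\delta)$ changes the integral by $O(\delta)$. We will use this repeatedly.

\begin{proof}[Proof of Lemma \ref{lem:tool}]
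At most one of the $W_i$ has atoms, so there are no ties and
\[
P(B\in dy\mid A=x)=\sum_{i=1}^nP(S_i(y)=s-1)\,P(W_i\in dy).
\]
The sum $S_i(y)$ arises from $S_r(y)$ by exchanging at most one summand, which changes the mean and the variance by at most $1$. By \eqref{eqn:meanvar} we thus have on $I\times J$, uniformly in $i$,
\[
ES_i(y)=s-1+\sigma_s(Y-\Delta)+O(1),\qquad \Var S_i(y)=\sigma_s^2(1-\gamma^2)+O(L\sigma_s).
\]
Lemma \ref{lem:llt} and \eqref{eqn:gs} give $nP(S_i(y)=s-1)=g_s(y)M(x,y)(1+O(L^3s^{-1/2}))$. Since $\nu(dx,dy)=n^{-1}\sum_iP(W_i\in dy)\,g_r(x)\,dx$, this proves the first assertion. The others follow from Lemma \ref{lem:local} and $E\abs{f_1(A)f_2(B)}\le1$.
\end{proof}

\section{Maximal Correlation of Order Statistics}

Two families of constants appear in the main result. Let $\pi_r(t):=t^{r-1}e^{-t}/(r-1)!$, $t>0$, be the density of a gamma rv $\Gamma_r$. For $\psi\in L^2(0,\infty)$ write $H(t):=\int_0^t\psi(u)\,du$, and put
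\[
Q_r(\psi):=E\left(\psi(\Gamma_r)^2+(r-1)\frac{H(\Gamma_r)^2}{\Gamma_r^2}\right),\qquad \lambda_r:=\sup_{\norm\psi_2=1}Q_r(\psi).
\]
Let $F_{a,\tau}$ be the df of the uniform distribution on $[a,a+\tau]$. For $\tau>0$ and $\beta\in[0,1/2]$ put
\[
\Psi(\tau,\beta):=\max_{a\in\R}\left\{\tau E\bigl(F_{a,\tau}(Z)-\beta\bigr)^2+\frac{\Phi(a+\tau)-\Phi(a)}\tau\right\}.
\]
We will see that $\lambda_1=1$, that $0<\lambda_r<1$ for $r\ge2$, and that $\lambda_r\to1$ as $r\to\infty$. By a \emph{cyclic shift} we mean the copula of $(U,U+\theta\bmod1)$ for some $\theta\in[0,1)$.

\begin{theorem}\label{theo:main}
Let $r=r(n)\le s=s(n)\le(n+1)/2$ with $s\to\infty$, where $n$ tends to infinity, possibly along a subsequence. Note that $\sigma_s\sim(s(1-s/n))^{1/2}$.
\begin{itemize}[leftmargin=.9cm]
\item[(i)] If $r$ is fixed, then
\[
\sigma_sR_n(r,s)^2\to\lambda_r/\sqrt{2\pi}.
\]
\item[(ii)] If $r\to\infty$ and $r/\sqrt s\to0$, then
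\[
\sigma_sR_n(r,s)^2\to1/\sqrt{2\pi}.
\]
\item[(iii)] If $r/\sigma_s\to\tau\in(0,\infty)$ and $s/n\to\beta$, then
\[
\sigma_sR_n(r,s)^2\to\Psi(\tau,\beta)>\tau(1-\beta)^2.
\]
\item[(iv)] If $r/\sqrt s\to\infty$, then
\[
R_n(r,s)/\alpha_n(r,s)\to1.
\]
\end{itemize}
In each case there are cyclic shifts $C_n$ for which $\rho(U_{r:n},V_{s:n})/R_n(r,s)\to1$.
\end{theorem}

Every sequence of triples $(n,r,s)$ with $s\to\infty$ has a subsequence of one of these four types. For bounded $s$ we have $1/(2s)\le R_n(r,s)^2\le1$. A subsequence argument therefore gives \eqref{eqn:order}. Moreover, $\sigma_s\alpha_n(r,s)^2$ tends to $0$ in (i) and (ii), and to $\tau(1-\beta)^2$ in (iii). Hence, as $s\to\infty$,
\[
R_n(r,s)\sim\alpha_n(r,s)\iff r/\sqrt s\to\infty .
\]

Cyclic shifts are singular, but the supremum is the same over copulas with a polynomial density. Indeed, continuous $f_1,f_2$ suffice in the definition of $\rho(A,B)$. It is therefore lower semicontinuous in $C$, and every copula is the uniform limit of its Bernstein copulas.

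We derive parts (ii) to (iv) from an expansion for individual copulas. For $r\ge2$ and $t\in\R$, let $y_t$ be the point of $[0,1]$ nearest to $q+t\sigma_s/m$, and put
\[
h(t):=\frac{C(p,y_t)-py_t}{\sqrt{p(1-p)q(1-q)}}.
\]
The Gaussian Sobolev norm of a Lipschitz function $f$ is
\[
\norm f_{1,2}:=\bigl(Ef(Z)^2+Ef'(Z)^2\bigr)^{1/2}.
\]

\begin{theorem}\label{theo:sobolev}
For each $\kappa\in(0,1)$ there is a constant $c_\kappa$ such that, for every copula $C$ and all $n,r,s$ with $2\le r\le\kappa s$ and $s\le(n+1)/2$,
\[
\abs{\rho(U_{r:n},V_{s:n})-\norm h_{1,2}}\le c_\kappa\left((rs)^{-1/4}+s^{-1/3}\log^{12}s\right).
\]
\end{theorem}

The number $h(0)$ is the correlation in the usual normal approximation of two marginal sample quantiles; see \citet{reiss89}. The derivative $h'$ comes from the single observation whose second component equals $V_{s:n}$. This observation produces the term with $\partial C(x,y)/\partial y$ in the representation of \citet{fawi17}. That term does not affect their limits, but here it can contribute the order $s^{-1/4}$.

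\begin{proof}[Proof of Theorem \ref{theo:sobolev}]
For $y\in(0,1)$ we have $h(Y)=\sigma_rD(p,y)/\sigma_s$ and, almost everywhere, $h'(Y)=(b(p,y)-p)/\sigma_r$. For all other arguments $h$ vanishes. Since $\int_0^1(b(p,y)-p)^2\,dy\le p(1-p)$, we obtain
\begin{equation}\label{eqn:hbounds}
\abs h\le\frac{\sigma_r}{\sigma_s},\qquad \abs{h'}\le\frac1{\sigma_r},\qquad \int_\R h'(t)^2\,dt\le\frac1{\sigma_s}.
\end{equation}
Thus $\norm h_{1,2}$ is bounded, and we may assume that $s$ is large. Put
\[
\varepsilon:=(rs)^{-1/4}+L^4s^{-1/3},\qquad X:=X(x):=\frac{m(x-p)}{\sigma_r}.
\]
Then $X=O(L)$ on $I$ and $\Delta=\gamma X$. The moments of the beta distribution give
\begin{equation}\label{eqn:moments}
EX(A)=O(r^{-1/2}),\qquad \Var X(A)=1+O(1/r),\qquad EX(A)^4=O(1),
\end{equation}
and likewise for $Y(B)$ with $s$ in place of $r$.

To control the dependence on $x$, put $e_x:=1_{[0,x]}/x-1_{(x,1]}/(1-x)$. We have
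\[
D(x,y)=E(e_x(U);V\le y),\qquad \zeta(x,y)=(x-p)E(e_x(U)\mid V=y),
\]
and elementary integration shows that
\begin{equation}\label{eqn:ex}
E\abs{e_x(U)-e_p(U)}\le\frac{2\abs{x-p}}{p(1-p)},\qquad E(e_x(U)-e_p(U))^2\le\frac{\abs{x-p}}{x(1-x)p(1-p)}.
\end{equation}
The first bound implies
\begin{equation}\label{eqn:gamma}
\abs{\gamma-h(Y)}\le2\abs X/\sigma_s .
\end{equation}

Let $f_1,f_2$ be standardized and insert \eqref{eqn:nu} into \eqref{eqn:tool}. As $C$ has uniform margins, the Cauchy--Schwarz inequality bounds the contribution of $C(dx,dy)$ by
\[
\frac1n\sup_{I\times J}M\sqrt{g_rg_s}.
\]
We claim that this is $O((rs)^{-1/4})$. For $r\le s^{2/3}$ the claim follows from \eqref{eqn:taylor} and the bounds on $\max g_r$ and $\max g_s$. For $r>s^{2/3}$, Lemma \ref{lem:llt} gives
\begin{equation}\label{eqn:gr}
g_r(x)=\frac n{\sigma_r}\varphi(X)\bigl(1+O(L^3s^{-1/3})\bigr),\qquad x\in I.
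\end{equation}
Now $M\varphi(X)\varphi(Y)=\varphi_\gamma(X,Y)$, where $\varphi_\gamma$ is the bivariate standard normal density with correlation $\gamma$. So $M^2\varphi(X)\varphi(Y)$ is the product of its two conditional densities and is at most $1/(2\pi(1-\gamma^2))$. The claim follows again. In both cases we obtain
\begin{equation}\label{eqn:acpart}
Ef_1(A)f_2(B)=\iint_{I\times J}f_1(x)f_2(y)\,M(1-\zeta)\,g_r(x)g_s(y)\,dx\,dy+O(\varepsilon).
\end{equation}

\emph{The case $r\le s^{2/3}$.} Let $\norm\cdot$ be the $L^2$-norm on $I\times J$ with respect to $g_r(x)g_s(y)\,dx\,dy$. Put
\[
\zeta_0:=(x-p)E(e_p(U)\mid V=y)=Xh'(Y).
\]
By \eqref{eqn:gs}, \eqref{eqn:hbounds} and \eqref{eqn:moments} we have $\norm{\zeta_0}=O(s^{-1/4})$. The function $g_r(x)/(x(1-x))$ is $n/(mp(1-p))$ times the density of $U_{r-1:n-2}$. This rv has mean $p$ and fourth central moment $O(r^2/n^4)$. Hence Jensen's inequality and \eqref{eqn:ex} yield
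\[
\norm{\zeta-\zeta_0}^2\le\frac{n\max g_s}{mp^2(1-p)^2}\,E\abs{U_{r-1:n-2}-p}^3=O\bigl((rs)^{-1/2}\bigr).
\]
By \eqref{eqn:taylor} and \eqref{eqn:gamma} we have on $I\times J$
\[
M(1-\zeta)=1+XYh(Y)-\zeta+O(L^4s^{-1/3})+O(L^2s^{-1/6})\abs\zeta .
\]
With $w(t):=th(t)-h'(t)$, these estimates give
\[
\norm{M(1-\zeta)-1-Xw(Y)}=O(\varepsilon).
\]
We may thus replace $M(1-\zeta)$ by $1+Xw(Y)$ in \eqref{eqn:acpart}. The constant $1$ contributes $O(s^{-4})$, by Lemma \ref{lem:local} and because $f_1,f_2$ are centered. The remaining integral factorizes. Taking the supremum over $f_1,f_2$, and writing $\sd$ for the standard deviation, we get
\[
\rho(A,B)=\sd\bigl(X(A)1_I(A)\bigr)\,\sd\bigl(w(Y(B))1_J(B)\bigr)+O(\varepsilon).
\]
The first factor is $1+O(1/r)$ by \eqref{eqn:moments} and Lemma \ref{lem:local}. The second is $\sd(w(Z))+O(L^3s^{-1/2})$ by \eqref{eqn:gs}, since $\abs{w(t)}\le\abs t+2$. Gaussian integration by parts gives $Ew(Z)=0$ and $E(Z^2h(Z)^2)=E(h(Z)^2+2Zh(Z)h'(Z))$, so that
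\[
\sd(w(Z))=\norm h_{1,2}.
\]
Finally, $\norm h_{1,2}/r=O(\varepsilon)$ by \eqref{eqn:hbounds}. This settles the first case.

\emph{The case $r>s^{2/3}$.} On $I\times J$ we now have $\zeta=O(L/\sigma_r)$ and, by \eqref{eqn:hbounds} and \eqref{eqn:gamma}, $\gamma=h(0)+O(L/\sigma_r)$. The derivative of $\log\varphi_\gamma(X,Y)$ with respect to $\gamma$ is $O(L^2)$ for $\gamma^2\le\kappa(2-\kappa)$. Together with \eqref{eqn:gs} and \eqref{eqn:gr} this gives
\[
M(1-\zeta)g_rg_s\,dx\,dy=\bigl(1+O(\varepsilon)\bigr)\varphi_{h(0)}(X,Y)\,dX\,dY .
\]
Let $\hat f_1,\hat f_2$ be the functions $f_11_I$ and $f_21_J$, written in the coordinates $X$ and $Y$. If $(Z_1,Z_2)$ has density $\varphi_{h(0)}$, then \eqref{eqn:acpart} becomes
\[
Ef_1(A)f_2(B)=E\hat f_1(Z_1)\hat f_2(Z_2)+O(\varepsilon).
\]
By \eqref{eqn:gs}, \eqref{eqn:gr} and Lemma \ref{lem:local}, we have $E\hat f_i(Z_i)=O(\varepsilon)$ and $E\hat f_i(Z_i)^2\le1+O(\varepsilon)$. The theorem of \citet{geb41} states that $\rho(Z_1,Z_2)=\abs{h(0)}$. Hence $\rho(A,B)\le\abs{h(0)}+O(\varepsilon)$.

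If $f_1,f_2$ are linear and increasing, then $\hat f_i(Z_i)-Z_i$ has $L^2$-norm $O(\varepsilon)$ by \eqref{eqn:moments}. After a change of sign, if necessary, this gives $\rho(A,B)\ge\abs{h(0)}-O(\varepsilon)$. The assertion follows from $\norm{h-h(0)}_{1,2}\le\sqrt2/\sigma_r=O(\varepsilon)$.
\end{proof}

Maximizing the Sobolev norm over all copulas leads to the following extremal problem.

\begin{lemma}\label{lem:ramp}
Let $\tau>0$ and $\beta\in[0,1/2]$. Among all df $F$ on $\R$ with a density bounded by $1/\tau$, the maximum of $\tau\norm{F-\beta}_{1,2}^2$ is $\Psi(\tau,\beta)$. It is attained by $F_{a,\tau}$ for some $a\in[-3\tau,\tau]$. The function $\Psi$ is continuous and satisfies
\begin{equation}\label{eqn:psibounds}
\tau(1-\beta)^2<\Psi(\tau,\beta)\le\tau(1-\beta)^2+\varphi(0),\qquad \Psi(\tau,\beta)\ge\varphi(\tau).
\end{equation}
\end{lemma}

\begin{proof}
Let $G$ be the quantile function of $F$. It satisfies $G(v)-G(u)\ge\tau(v-u)$ for $u<v$. We have $\tau F'^2\le F'$ and
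\[
(F(z)-\beta)^2=\beta^2+\int_0^12(u-\beta)1(G(u)\le z)\,du.
\]
Therefore
\[
\tau\norm{F-\beta}_{1,2}^2\le\tau\beta^2+\int_0^1k(u,G(u))\,du,\qquad k(u,t):=2\tau(u-\beta)(1-\Phi(t))+\varphi(t),
\]
with equality if $F=F_{a,\tau}$. Put $t^*(u):=2\tau(\beta-u)$. Since $\partial k(u,t)/\partial t=\varphi(t)(t^*(u)-t)$, the function $k(u,\cdot)$ increases strictly up to $t^*(u)$ and decreases afterwards.

As $G-t^*$ is strictly increasing, there is $u_0\in[0,1]$ with $G<t^*$ on $(0,u_0)$ and $G>t^*$ on $(u_0,1)$. Put $G_0(u):=t^*(u_0)+\tau(u-u_0)$. The bound on the increments of $G$ gives
\[
G\le G_0\le t^*\ \text{ on }(0,u_0),\qquad G\ge G_0\ge t^*\ \text{ on }(u_0,1).
\]
Hence $k(u,G(u))\le k(u,G_0(u))$ for $u\ne u_0$. But $G_0$ is the quantile function of $F_{a,\tau}$ with $a=\tau(2\beta-3u_0)\in[-3\tau,\tau]$. Compactness of this interval yields the first two assertions and the continuity of $\Psi$.

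For $a<-3\tau$ we have $a+\tau u<t^*(u)$ for all $u\in(0,1)$. In this range $\tau\norm{F_{a,\tau}-\beta}_{1,2}^2$ is thus strictly increasing in $a$, and its limit at $-\infty$ is $\tau(1-\beta)^2$. This proves the strict inequality in \eqref{eqn:psibounds}. The upper bound follows from $\abs{F_{a,\tau}-\beta}\le1-\beta$, and the last bound from the choice $a=0$.
\end{proof}

For fixed $r$ we need some facts about $Q_r$. Put
\[
T\psi(t):=\psi(t)+\left(\frac{r-1}t-1\right)H(t)=\frac{(\pi_rH)'(t)}{\pi_r(t)}.
\]

\begin{lemma}\label{lem:lambda}
For $\psi\in L^2(0,\infty)$, the rv $T\psi(\Gamma_r)$ has mean $0$ and variance $Q_r(\psi)$. We have $\lambda_1=1$, $0<\lambda_r<1$ for $r\ge2$, and $\lambda_r\to1$ as $r\to\infty$.
\end{lemma}

\begin{proof}
We have $H(t)^2\le t\int_0^t\psi^2$, so no boundary terms arise in the following integrations. The mean is $\int(\pi_rH)'=0$. With $\chi:=\pi_r'/\pi_r$, the second moment is
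\[
\int\bigl(\psi^2\pi_r+(H^2)'\pi_r'+\chi^2H^2\pi_r\bigr)=\int(\psi^2-\chi'H^2)\pi_r=Q_r(\psi).
\]
Clearly $\lambda_r>0$ and $\lambda_1=\sup\pi_1=1$. For $r\ge2$, the bound on $H^2$ and the identity $(r-1)\pi_r(t)/t=\pi_{r-1}(t)$ give
\[
Q_r(\psi)\le\int_0^\infty\psi(u)^2\bigl(\pi_r(u)+P(\Gamma_{r-1}>u)\bigr)\,du=\int_0^\infty\psi(u)^2P(\Gamma_r>u)\,du .
\]
Thus $\lambda_r\le1$. Suppose that $Q_r(\psi_j)\to1$ with $\norm{\psi_j}_2=1$. Then $\int_\delta^\infty\psi_j^2\to0$ for each $\delta>0$, and so $H_j\to0$ pointwise. The first term of $Q_r(\psi_j)$ tends to $0$ because $\pi_r(0+)=0$. The second does so by dominated convergence, with majorant $\pi_{r-1}$. This contradiction shows that $\lambda_r<1$. Finally, $\psi=r^{-1/2}1_{[0,r]}$ gives $\lambda_r\ge(1-1/r)E\min(1,r/\Gamma_r)^2\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
We begin with (ii) to (iv). Suppose that $r\to\infty$ and $r\le\kappa s$ for some $\kappa<1$. Put $\tau_n:=(r-1)/\sigma_s$. The function $F(t):=C(p,y_t)/p$ is a df with a density bounded by $1/\tau_n$, and
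\[
h(t)=\left(\frac{\tau_n}{(1-p)\sigma_s}\right)^{1/2}\bigl(F(t)-y_t\bigr).
\]
The factor in front is bounded, and the Sobolev norm of $t\mapsto y_t-q$ is at most $\sqrt2\sigma_s/m=O(s^{-1/2})$. Theorem \ref{theo:sobolev} and Lemma \ref{lem:ramp} therefore give, uniformly in $C$,
\begin{equation}\label{eqn:upper}
\begin{split}
\rho(A,B)&=\left(\frac{\tau_n\norm{F-q}_{1,2}^2}{(1-p)\sigma_s}\right)^{1/2}+o(s^{-1/4})\\
&\le\left(\frac{\Psi(\tau_n,q)}{(1-p)\sigma_s}\right)^{1/2}+o(s^{-1/4}).
\end{split}
\end{equation}

In (ii) and (iii) we have $p/q\to0$. Let $a\in[-3\tau_n,\tau_n]$ be optimal for $\Psi(\tau_n,q)$, and put $\theta:=q+a\sigma_s/m$. Then $\theta\in[q-3p,q+p]\subset[0,1-p]$ for large $n$. If $V=U+\theta\bmod1$, then $V$ is uniform on $[\theta,\theta+p]$, given $U\le p$. This means that $F=F_{a,\tau_n}$, so \eqref{eqn:upper} holds with equality. Part (ii) now follows from \eqref{eqn:psibounds}, and part (iii) from \eqref{eqn:psibounds} and the continuity of $\Psi$.

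In (iv) we may assume, by passing to subsequences, that $r/s$ converges. If the limit is $1$, the assertion follows from $r/s\le\alpha_n(r,s)\le R_n(r,s)\le1$. Otherwise \eqref{eqn:upper} and \eqref{eqn:psibounds} yield
\[
R_n(r,s)\le\left(\frac{p(1-q)}{q(1-p)}\right)^{1/2}+O(s^{-1/4})=\alpha_n(r,s)(1+o(1)).
\]
The shift with $\theta=0$ gives the matching lower bound.

It remains to prove (i), where $O$-constants may depend on $r$. By \eqref{eqn:taylor} and Lemma \ref{lem:tool}, admissible $f_1,f_2$ satisfy
\begin{equation}\label{eqn:fixed}
Ef_1(A)f_2(B)=E\bigl((f_11_I)(A)\,(f_2g_s1_J)(V_1)\bigr)+O(L^3s^{-1/2}).
\end{equation}
If $f_1,f_2$ are standardized, the two factors on the right have means $O(s^{-2})$ by Lemma \ref{lem:local}. Their second moments are at most $1$ and $g_s(q)$, respectively. Moreover $\rho(A,V_1)\le\rho(A,U_1)$, because $A$ and $V_1$ are conditionally independent given $U_1$. Hence
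\begin{equation}\label{eqn:fixedupper}
R_n(r,s)\le\rho(A,U_1)\sqrt{g_s(q)}+o(s^{-1/4}),\qquad g_s(q)\sim\frac n{\sqrt{2\pi}\,\sigma_s}.
\end{equation}

Let $\norm\psi_2=1$. Lemma \ref{lem:cond}, applied with $V=U$, shows that
\begin{equation}\label{eqn:regression}
\begin{split}
nE(\psi(nU_1)\mid nA=t)&=\psi(t)+\frac{r-1}tH(t)+\frac{n-r}{n-t}\bigl(H(n)-H(t)\bigr)\\
&=H(n)+T\psi(t)+\frac{t-r}{n-t}\bigl(H(n)-H(t)\bigr).
\end{split}
\end{equation}
The last term is bounded in modulus by $\abs{t-r}/\sqrt{n-t}$. At $t=nA$ its second moment is therefore $O(1/n)$, uniformly in $\psi$. The density of $nA$ is at most
\[
\pi_r(t)e^t(1-t/n)^{n-r}\le\pi_r(t)e^r(1-r/n)^{n-r}=\pi_r(t)(1+o(1)),\qquad 0<t<n.
\]
Every function of $U_1$ with mean $0$ and variance $1$ has the form $\sqrt n\,\psi(nU_1)$, where $\psi$ vanishes beyond $n$, $\norm\psi_2=1$ and $H(n)=0$. Since $\rho(A,U_1)$ is the supremum of the $L^2$-norms of the conditional expectations of such functions given $A$, \eqref{eqn:regression} and Lemma \ref{lem:lambda} imply
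\[
\limsup n\rho(A,U_1)^2\le\lambda_r .
\]
In view of \eqref{eqn:fixedupper}, this is the upper bound in (i).

For the lower bound take $V=U+q\bmod1$. Let $\psi$ be continuous with support in some interval $[0,K]$ and $\norm\psi_2=1$. Then $T\psi$ is bounded and continuous. Put
\[
f_1(x):=T\psi(nx)-E\,T\psi(nA),\qquad f_2(y):=\frac{\psi(n(y-q))}{g_s(y)}1_{[q,q+K/n]}(y).
\]
As $nA$ converges in distribution to $\Gamma_r$, we have $Ef_1(A)^2\to Q_r(\psi)>0$. By \eqref{eqn:gs}, $Ef_2(B)^2\sim1/(ng_s(q))$. For large $n$ we have $(f_2g_s1_J)(V_1)=\psi(nU_1)$, and \eqref{eqn:regression} gives
\[
nE\bigl((f_11_I)(A)\psi(nU_1)\bigr)\to Q_r(\psi).
\]
Divide $f_1$ and $f_2$ by their $L^2$-norms and apply \eqref{eqn:fixed}. Since $f_1(A)$ is centered, we obtain
\[
\rho(A,B)\ge\left(\frac{Q_r(\psi)g_s(q)}n\right)^{1/2}(1+o(1))-o(s^{-1/4}).
\]
Such functions $\psi$ are dense in the unit sphere of $L^2(0,\infty)$, and the quadratic form $Q_r$ is bounded by Lemma \ref{lem:lambda}. Thus $\liminf\sigma_s\rho(A,B)^2\ge\lambda_r/\sqrt{2\pi}$ for these cyclic shifts, which completes the proof.
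\end{proof}

\begin{thebibliography}{99}

\bibitem[Barakat(2001)]{bar01}
Barakat, H.~M. (2001). The asymptotic distribution theory of bivariate order statistics. \emph{Ann. Inst. Statist. Math.} \textbf{53}, 487--497.

\bibitem[B\"ucher and Staud(2025)]{bust25}
B\"ucher, A. and Staud, T. (2025). On the maximal correlation coefficient for the bivariate Marshall Olkin distribution. \emph{Statist. Probab. Lett.} \textbf{219}, 110323.

\bibitem[Chang and Chen(2025)]{chch25}
Chang, Y. and Chen, Q. (2025). The maximal correlation coefficient associated with the minimum. arXiv:2512.15135.

\bibitem[dos Anjos et~al.(2005)]{anko05}
dos Anjos, U.~U., Kolev, N. and Tanaka, N.~I. (2005). Copula associated to order statistics. \emph{Braz. J. Probab. Stat.} \textbf{19}, 111--123.

\bibitem[Falk and Reiss(1988)]{fare88}
Falk, M. and Reiss, R.-D. (1988). Independence of order statistics. \emph{Ann. Probab.} \textbf{16}, 854--862.

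\bibitem[Falk and Wisheckel(2017)]{fawi17}
Falk, M. and Wisheckel, F. (2017). Asymptotic independence of bivariate order statistics. arXiv:1701.09108.

\bibitem[Gebelein(1941)]{geb41}
Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. \emph{Z. Angew. Math. Mech.} \textbf{21}, 364--379.

\bibitem[Huang et~al.(2013)]{hudo13}
Huang, J.~S., Dou, X., Kuriki, S. and Lin, G.~D. (2013). Dependence structure of bivariate order statistics with applications to Bayramoglu's distributions. \emph{J. Multivariate Anal.} \textbf{114}, 201--208.

\bibitem[Papadatos and Xifara(2013)]{paxi13}
Papadatos, N. and Xifara, T. (2013). A simple method for obtaining the maximal correlation coefficient and related characterizations. \emph{J. Multivariate Anal.} \textbf{118}, 102--114.

\bibitem[Reiss(1989)]{reiss89}
Reiss, R.-D. (1989). \emph{Approximate Distributions of Order Statistics}. Springer, New York.

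\bibitem[Sz\'ekely and M\'ori(1985)]{szemo85}
Sz\'ekely, G.~J. and M\'ori, T.~F. (1985). An extremal property of rectangular distributions. \emph{Statist. Probab. Lett.} \textbf{3}, 107--109.

\bibitem[Terrell(1983)]{ter83}
Terrell, G.~R. (1983). A characterization of rectangular distributions. \emph{Ann. Probab.} \textbf{11}, 823--826.

\end{thebibliography}

\end{document}
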